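\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of the AEP for Noisy Duplication Channels with Ergodic Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy duplication channels are a model of nanopore sequencing. McBain, Saunderson, and Viterbo showed that the output and the joint input-output of such a channel have the asymptotic equipartition property (AEP) when the source is an irreducible finite-state Markov chain. We give one short proof of both statements. It allows any initial distribution and any period, and assumes that the duration and the noisy output of a single input have finite entropy. The only ergodic theorem it quotes is the convergence of the state frequencies of a finite Markov chain. In particular, it needs neither the Shannon-McMillan-Breiman theorem nor Kingman's theorem. The proof gives convergence in mean, and hence the existence of the entropy rates. Information stability and the formula for the Markov-constrained capacity follow under the same assumptions.
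\end{abstract}

\section{Introduction}
A nanopore sequencer reads a strand of DNA by measuring an electrical current while the strand moves through a pore. The motion is irregular, so each current level is sampled a random number of times, and every sample is noisy. The receiver is not told where one level ends and the next begins. The {\em noisy duplication channel} describes this situation, and Monte Carlo estimates of its information rates \cite{MVS24} rely on the asymptotic equipartition property (AEP).

McBain, Saunderson, and Viterbo \cite{MSV24} proved the output AEP and the joint AEP, in probability, for ergodic Markov sources. They reveal regularly spaced segment boundaries as markers, show that the markers carry little entropy, and apply the Shannon-McMillan-Breiman theorem (SMB) to the marked process. McBain and Viterbo \cite{MV26} later gave a second approach, with almost sure convergence, for geometric durations, Gaussian noise, and a stationary source. It applies SMB to the output and Kingman's subadditive ergodic theorem \cite{Kingman68} to a sum over alignments. The contribution of the present paper is a proof of both AEPs of \cite{MSV24} that uses neither theorem. It holds for all durations and noise that satisfy the finite-entropy condition (\ref{eq:finite}) below, and it rests on one inequality for concatenated outputs and the law of large numbers for a finite Markov chain.

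The techniques are classical. A concatenation inequality underlies the Shannon theorem for random walks on groups, due to Derriennic \cite{Derriennic80} and to Kaimanovich and Vershik \cite{KV83}. Related inequalities are used for hidden Markov likelihoods in \cite{Leroux92} and for alignments in \cite[Lemma 2]{MV26}. Passing from an upper bound by blocks to convergence, by comparing expectations, is the elementary part of the theory of subadditive processes \cite{HW65,Kingman68}. A one-sided comparison also appears in \cite{MSV24}. We prove the few steps of this kind that we need.

\subsection{Noisy duplication channel}
The input is a homogeneous Markov chain $\{S_\ell\}$ on a finite set $\Omega$, with transition matrix $P$ and an arbitrary distribution $\mu$ for $S_0$. As in \cite{MSV24}, the source is called {\em ergodic} if $P$ is irreducible, so periodic chains are included. The state $S_\ell$ is repeated $K_\ell$ times, where the durations $K_\ell$ are i.i.d.\ copies of a positive integer random variable $K$ and are independent of the source. Each copy of a state $s$ independently produces a sample with density $\phi(\cdot|s)$, which accounts for both the level mapping and the noise. Densities are taken with respect to a fixed $\sigma$-finite measure $\nu$, such as counting measure or Lebesgue measure.

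The $K_\ell$ samples produced by $S_\ell$ form a word $W_\ell$, called a {\em segment}. Given the source, the segments are independent, and a segment emitted from $s$ has density
\begin{align}
    w(y_1\cdots y_k|s)=\mathbb{P}(K=k)\prod_{j=1}^k\phi(y_j|s), \label{eq:w}
\end{align}
where words of length $k$ carry the measure $\nu^{\otimes k}$. With $T_m=K_1+\cdots+K_m$, the output for the input $S_1^m$ is the concatenation
\begin{align*}
    Y_1^{T_m}=W_1W_2\cdots W_m .
\end{align*}

\subsection{Entropy rates}
We write $p(O)$ for the density of a random object $O$ evaluated at $O$ itself, with counting measure on states and durations. This is the quantity written $\mathbb{P}(O)$ in \cite{MSV24}. Logarithms are natural, and $H(O)=\E[-\log p(O)]$. The entropy rates $H(\mathbb{S})$, $H(\mathbb{Y}^{\mathbb{T}})$, and $H(\mathbb{S},\mathbb{Y}^{\mathbb{T}})$ are the limits of $\frac1m H(S_1^m)$, $\frac1m H(Y_1^{T_m})$, and $\frac1m H(S_1^m,Y_1^{T_m})$, respectively. Their existence is part of what we prove. The information rate is $I(\mathbb{S};\mathbb{Y}^{\mathbb{T}})=H(\mathbb{S})+H(\mathbb{Y}^{\mathbb{T}})-H(\mathbb{S},\mathbb{Y}^{\mathbb{T}})$.

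Throughout, a single channel use is assumed to have finite entropy:
\begin{align}
    H(K)<\infty,\qquad \E\,|\log w(W|s)|<\infty \label{eq:finite}
\end{align}
for each $s\in\Omega$, where $W$ is a segment emitted from $s$. This makes explicit the finiteness that \cite{MSV24} uses when it bounds the entropies of the jump times and of finite output blocks. By (\ref{eq:w}), the condition holds whenever $\E[K]<\infty$ and each $\phi(\cdot|s)$ has finite entropy or differential entropy. Examples are Bernoulli or geometric duplications with binary symmetric or Gaussian noise. For discrete noise, (\ref{eq:finite}) is necessary for the entropies $H(Y_1^{T_m})$ to be finite, since $H(Y_1^{T_m})\ge H(W_m|S_m)\ge H(K)$ and an ergodic source reaches every state.

\section{Asymptotic equipartition property}

\subsection{Noisy duplication processes}
The following two theorems are Theorems 1 and 2 of \cite{MSV24}, with convergence in probability strengthened to convergence in $L^1$. The idea is to attach to each block of output the source states at its two ends. The likelihood of a long block is then at least the product of the likelihoods of its parts.

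\begin{theorem}[Output AEP]\label{thm:output}
Let the source be ergodic and assume (\ref{eq:finite}). Then $H(\mathbb{Y}^{\mathbb{T}})$ exists, is finite, and does not depend on $\mu$, and
\begin{align*}
    -\frac1m\log p(Y_1^{T_m})\longrightarrow H(\mathbb{Y}^{\mathbb{T}})
\end{align*}
in $L^1$, and hence in probability.
\end{theorem}

Appendix \ref{app:proof} contains the complete proof, which has four steps.

\begin{proof}[Proof sketch]
Let $G_{a,b}=-\log p(W_{a+1}\cdots W_b,S_b\,|\,S_a)$.
\begin{itemize}
    \item \textbf{Concatenation:} Explanations of two adjacent blocks combine into an explanation of their concatenation. Therefore $G_{a,c}\le G_{a,b}+G_{b,c}$.
    \item \textbf{Cost of the end states:} The $L^1$ distance between $G_{0,m}$ and $-\log p(Y_1^{T_m})$ is at most $3\log|\Omega|$.
    \item \textbf{Convergence for the stationary source:} Put $h_d=\E[G_{0,d}]/d$ and $h=\inf_d h_d$. Then $G_{0,m}/m$ has mean at least $h$, and it lies below an average over blocks of length $d$ that tends to $h_d$. Choosing $h_d$ close to $h$ shows that it converges to $h$.
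    \item \textbf{Arbitrary initial distribution:} Every $\mu$ is bounded by a constant multiple of the stationary distribution, so the convergence carries over. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Joint AEP]\label{thm:joint}
Let the source be ergodic and assume (\ref{eq:finite}). Then $H(\mathbb{S},\mathbb{Y}^{\mathbb{T}})$ exists, is finite, and does not depend on $\mu$, and
\begin{align*}
    -\frac1m\log p(S_1^m,Y_1^{T_m})\longrightarrow H(\mathbb{S},\mathbb{Y}^{\mathbb{T}})
\end{align*}
in $L^1$, and hence in probability.
\end{theorem}

\begin{proof}
Regard the states of a block as part of what is observed. Appendix \ref{app:proof} treats this case together with the previous one.
\end{proof}

\subsection{Comparison with earlier proofs}
Two changes shorten the argument of \cite{MSV24}. First, a marker there reveals the position of a boundary but not the state at it. The marked output is still a hidden Markov process, so its analysis calls for the ergodicity of such processes \cite{Leroux92} and for SMB. With the states recorded, the bound is a plain sum of functions of short blocks. Second, we compare the block means with their own infimum. The entropy of the markers then does not have to be shown to be small, which removes the concentration estimate for the jump times. A separate existence lemma for the entropy rates is not needed either.

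The approach of \cite{MV26} treats the output and the alignment term by different ergodic theorems, and it uses the geometric and Gaussian laws. Here one argument covers both AEPs. Almost sure convergence is not part of Theorems 1 and 2 of \cite{MSV24}. If it is wanted, one application of Kingman's theorem supplies it under our assumptions, as shown in the remark after the proof.

\section{Markov-constrained channel capacity}
Consider the normalised information density
\begin{align*}
    i_m=\frac1m\log\frac{p(S_1^m,Y_1^{T_m})}{p(S_1^m)\,p(Y_1^{T_m})},
\end{align*}
and let $\underline{I}=\sup\{R:\mathbb{P}(i_m\le R)\to0\}$. Verd\'u and Han \cite{VH94} showed that the capacity of a channel is the supremum of $\underline{I}$ over all sources. We take $C_{\mathsf{Markov}}$ to be this supremum restricted to ergodic Markov sources, which is how it is used in \cite{MSV24}. Theorem 4 of that paper now follows by the same deduction as there.

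\begin{theorem}
Assume (\ref{eq:finite}). For every ergodic Markov source, $i_m\to I(\mathbb{S};\mathbb{Y}^{\mathbb{T}})$ in $L^1$. Consequently
\begin{align*}
    C_{\mathsf{Markov}}=\sup_{P\in\mathcal{P}}I(\mathbb{S};\mathbb{Y}^{\mathbb{T}}),
\end{align*}
where $\mathcal{P}$ is the set of irreducible transition matrices, and every rate below this value is achievable.
\end{theorem}

\begin{proof}
Theorem \ref{thm:joint}, applied to the channel with $K=1$ and a constant output, gives $-\frac1m\log p(S_1^m)\to H(\mathbb{S})$ in $L^1$. Theorems \ref{thm:output} and \ref{thm:joint} give the limits of the other two terms of $i_m$. Hence $i_m\to I(\mathbb{S};\mathbb{Y}^{\mathbb{T}})$ and $\underline{I}=I(\mathbb{S};\mathbb{Y}^{\mathbb{T}})$. By the formula of Verd\'u and Han, the capacity is at least $\underline{I}$ for each source, which gives achievability.
\end{proof}

\section{Conclusion}
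For an irreducible finite-state Markov source and a noisy duplication channel satisfying (\ref{eq:finite}), both AEPs follow from one concatenation inequality and the law of large numbers. The proof never uses the product over samples in (\ref{eq:w}), so it also applies when the noise is correlated within a segment. It gives no rate of convergence. We have not revisited the separate result of \cite{MSV24} on hidden semi-Markov processes observed for a fixed number of samples, on which the theorems above do not depend.

\appendices

\section{Preliminary lemmas}
Both lemmas are standard, and we include their proofs.

\begin{lemmaA}\label{lem:bayes}
If $A$ is discrete and $(O,A)$ has a density, then $\E\,|\log p(O,A)-\log p(O)|\le H(A)$.
\end{lemmaA}
\begin{proof}
The ratio $p(O,A)/p(O)$ is the posterior probability of $A$, so the left side equals $H(A|O)\le H(A)$.
\end{proof}

An irreducible finite Markov chain has a stationary distribution $\pi$ with positive entries, and the fraction of time that it spends in a state $s$ tends to $\pi(s)$ almost surely \cite[Sections 1.7 and 1.10]{Norris97}. We write $\E_\pi$ for expectation when $S_0\sim\pi$.

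\begin{lemmaA}\label{lem:lln}
Let $P$ be irreducible, $S_0\sim\pi$, and $d\ge1$. If $F_a=F(S_a^{a+d},W_{a+1},\ldots,W_{a+d})$ is integrable, then $\frac1n\sum_{a=0}^{n-1}F_a\to\E_\pi[F_0]$ in $L^1$.
\end{lemmaA}
\begin{proof}
The $F_a$ are identically distributed, so truncating $F$ at a high level changes both sides arbitrarily little in $L^1$, uniformly in $n$. We may therefore assume $|F|\le B$. Put $\psi(s)=\E[F_0|S_0=s]$ and $D_a=F_a-\psi(S_a)$. The variable $D_b$ has mean zero given $(S_0^b,W_1,\ldots,W_b)$, and these determine $D_a$ for $a\le b-d$. Thus $\E_\pi[D_aD_b]=0$ when $|a-b|\ge d$, and the second moment of $\frac1n\sum_{a<n}D_a$ is at most $8dB^2/n$. Finally, $\frac1n\sum_{a<n}\psi(S_a)$ is bounded and tends almost surely to $\sum_s\pi(s)\psi(s)=\E_\pi[F_0]$.
\end{proof}

\section{Proof of Theorems \ref{thm:output} and \ref{thm:joint}}\label{app:proof}
For $0\le a<b$, let the {\em observation} $O_{a,b}$ be the word $W_{a+1}\cdots W_b$ in the case of Theorem \ref{thm:output}, and the pair $(S_{a+1}^b,W_{a+1}\cdots W_b)$ in the case of Theorem \ref{thm:joint}. Pairs are concatenated componentwise, so $O_{a,c}=O_{a,b}O_{b,c}$ in both cases.

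\vspace{2mm}
\textbf{Concatenation.} A {\em path} of length $n$ from $s_0$ to $s_n$ is a sequence $(s_1,u_1),\ldots,(s_n,u_n)$ of states and words. Its weight is
\begin{align*}
    \prod_{\ell=1}^nP(s_\ell|s_{\ell-1})\,w(u_\ell|s_\ell).
\end{align*}
Let $q_n(o,s'|s)$ be the total weight of the finitely many paths of length $n$ from $s$ to $s'$ that produce the observation $o$. This is the density of $(O_{a,a+n},S_{a+n})$ given $S_a=s$. When two paths of given lengths are joined, their weights multiply, and distinct pairs give distinct paths. Hence
\begin{align*}
    q_{n+n'}(oo',s''|s)\ge q_n(o,s'|s)\,q_{n'}(o',s''|s').
\end{align*}
The variables $G_{a,b}=-\log q_{b-a}(O_{a,b},S_b|S_a)$ therefore satisfy
\begin{align}
    G_{a,c}\le G_{a,b}+G_{b,c}\qquad(a<b<c). \label{eq:sub}
\end{align}

\vspace{2mm}
\textbf{Cost of the end states.} We have $p(O_{0,m},S_0,S_m)=\mu(S_0)e^{-G_{0,m}}$. Lemma \ref{lem:bayes} with $A=(S_0,S_m)$ gives, for every $\mu$,
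\begin{align}
    \E\,|G_{0,m}+\log p(O_{0,m})|&\le H(S_0,S_m)+H(S_0)\notag\\
    &\le3\log|\Omega|. \label{eq:ends}
\end{align}
To check integrability, take instead $A=(S_0^m,K_1^m)$, for which $p(O_{0,m},A)=p(S_0^m)\prod_{\ell=1}^m w(W_\ell|S_\ell)$. By (\ref{eq:finite}), both $H(A)$ and $\E\,|\log p(O_{0,m},A)|$ are at most a constant times $m$. By Lemma \ref{lem:bayes}, so is $\E\,|\log p(O_{0,m})|$. Together with (\ref{eq:ends}) and stationarity, this gives a constant $C$ such that
\begin{align}
    \E_\pi|G_{a,b}|\le C(b-a). \label{eq:int}
\end{align}

\vspace{2mm}
\textbf{Convergence for the stationary source.} Let $S_0\sim\pi$. Put $h_d=\E_\pi[G_{0,d}]/d$ and $h=\inf_{d\ge1}h_d$, which is finite by (\ref{eq:int}). Fix $d$ and let $m\ge d$. For each $r\in\{0,\ldots,d-1\}$, cut the interval $[0,m]$ at the integers congruent to $r$ modulo $d$. The pieces are the blocks $[a,a+d]\subseteq[0,m]$ with $a\equiv r$, and at most two shorter end pieces. Applying (\ref{eq:sub}) to each of these $d$ partitions and averaging, we get
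\begin{align*}
    \frac{G_{0,m}}{m}\le U_m:=\frac{1}{md}\sum_{a=0}^{m-d}G_{a,a+d}+\frac{R_m}{m},
\end{align*}
where $R_m$ is the average contribution of the end pieces. By (\ref{eq:int}) we have $\E_\pi|R_m|\le2Cd$, so Lemma \ref{lem:lln} gives $U_m\to h_d$ in $L^1$. Since $U_m-G_{0,m}/m\ge0$ and $h_m\ge h$, the triangle inequality yields
\begin{align*}
    \E_\pi\Big|\frac{G_{0,m}}{m}-h\Big|&\le(\E_\pi[U_m]-h_m)+\E_\pi|U_m-h|\\
    &\le2\,\E_\pi|U_m-h|\longrightarrow2(h_d-h).
\end{align*}
The left side does not depend on $d$, and $\inf_d(h_d-h)=0$. Therefore
\begin{align}
    \E_\pi|G_{0,m}/m-h|\longrightarrow0. \label{eq:conv}
\end{align}

\vspace{2mm}
\textbf{Arbitrary initial distribution.} Let $\pi_*=\min_s\pi(s)>0$. Conditioning on $S_0$ shows that $\E[\xi]\le\E_\pi[\xi]/\pi_*$ for every nonnegative function $\xi$ of the states and segments. The function $G_{0,m}$ does not involve $\mu$, so (\ref{eq:ends}) and (\ref{eq:conv}) give
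\begin{align*}
    &\E\,\Big|-\frac1m\log p(O_{0,m})-h\Big|\\
    &\qquad\le\frac{3\log|\Omega|}{m}+\frac{1}{\pi_*}\,\E_\pi\Big|\frac{G_{0,m}}{m}-h\Big|\longrightarrow0.
\end{align*}
In particular $\frac1mH(O_{0,m})\to h$. The entropy rate thus exists and equals $h$ for every $\mu$, and both theorems are proved. \hfill$\square$

\begin{remark}
Under the same assumptions, the limits also hold almost surely. This supplement is not used above. Kingman's theorem \cite{Kingman68} states that $f_m/m$ converges almost surely if the $f_m$ are integrable, $\inf_m\E[f_m]/m>-\infty$, and $f_{m+n}\le f_m+f_n\circ\theta^m$ for a measure-preserving map $\theta$. By (\ref{eq:sub}) and (\ref{eq:int}), it applies when $S_0\sim\pi$ to $f_m=G_{0,m}$ and the shift by one input. The limit is $h$ by (\ref{eq:conv}), and the same holds for every $\mu$ because $\mu\le\pi/\pi_*$. Now
\begin{align*}
    -\log p(O_{0,m})=G_{0,m}-\log\mu(S_0)+\log\rho_m,
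\end{align*}
where $\rho_m=p(S_0,S_m|O_{0,m})\le1$. Since $\mathbb{P}(\rho_m<m^{-2})\le|\Omega|^2m^{-2}$, the Borel-Cantelli lemma gives $\frac1m\log\rho_m\to0$ almost surely, and the claim follows.
\end{remark}

\begin{thebibliography}{10}

\bibitem{Derriennic80}
Y.~Derriennic. Quelques applications du th\'eor\`eme ergodique sous-additif. {\em Ast\'erisque}, 74:183--201, 1980.

\bibitem{HW65}
J.~M. Hammersley and D.~J.~A. Welsh. First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In {\em Bernoulli, Bayes, Laplace Anniversary Volume}, pages 61--110. Springer, 1965.

\bibitem{KV83}
V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: boundary and entropy. {\em Annals of Probability}, 11(3):457--490, 1983.

\bibitem{Kingman68}
J.~F.~C. Kingman. The ergodic theory of subadditive stochastic processes. {\em Journal of the Royal Statistical Society, Series B}, 30(3):499--510, 1968.

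\bibitem{Leroux92}
B.~G. Leroux. Maximum-likelihood estimation for hidden Markov models. {\em Stochastic Processes and their Applications}, 40(1):127--143, 1992.

\bibitem{MSV24}
B.~McBain, J.~Saunderson, and E.~Viterbo. On noisy duplication channels with Markov sources. arXiv:2405.05555, 2024.

\bibitem{MV26}
B.~McBain and E.~Viterbo. Information rate decomposition for noisy nanopore channels with geometric duplication. arXiv:2606.06808, 2026.

\bibitem{MVS24}
B.~McBain, E.~Viterbo, and J.~Saunderson. Information rates of the noisy nanopore channel. {\em IEEE Transactions on Information Theory}, 2024.

\bibitem{Norris97}
J.~R. Norris. {\em Markov Chains}. Cambridge University Press, 1997.

\bibitem{VH94}
S.~Verd\'u and T.~S. Han. A general formula for channel capacity. {\em IEEE Transactions on Information Theory}, 40(4):1147--1157, 1994.

\end{thebibliography}

\end{document}
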